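# Accelerating Q-learning by Momentum Requires Unbounded Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

For least squares with condition number $\kappa$, a single momentum vector lowers the iteration complexity from $\kappa$ to $\sqrt\kappa$. Momentum-based Q-learning algorithms are designed in the hope of a similar gain. This paper shows that no such gain is possible in the worst case for Q-learning with linear function approximation, over the problems on which fitted Q-iteration contracts towards its fixed point. Every method that combines expected semi-gradients using a bounded number of stored vectors needs $\kappa^{1-o(1)}\log(1/\varepsilon)$ iterations, essentially as many as vanilla Q-learning. This holds for arbitrary predetermined, time-varying coefficients, and for every positive contraction factor and discount factor. The proof rests on a new resolvent inequality for triangular matrices with low-rank off-diagonal blocks. We also show that memory is the obstruction. A cascade of $\mathcal O(\log\kappa)$ momentum stages attains an exponent below one, with a finite-sample guarantee under Markovian sampling. For policy evaluation, by contrast, one momentum vector is as powerful as any number of them.

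## 1 Introduction

Reinforcement learning (RL) studies how an agent can learn to act well from observed transitions and rewards. Q-learning (Watkins and Dayan, 1992) is among its most widely used algorithms. On large problems the Q-function is approximated, most simply by a linear combination of features. The speed of learning is then limited by the condition number $\kappa$ of the feature covariance.

In optimization, ill-conditioning is treated by momentum (Polyak, 1964; Nesterov, 1983). The Q-learning update resembles a gradient step, so many authors have added momentum to it (Azar et al., 2011; Devraj et al., 2019; Vieillard et al., 2020). Weng et al. (2020) proposed MomentumQ, which combines Polyak's and Nesterov's terms through three freely chosen coefficient sequences, and analyzed it with linear function approximation. Their bound improves a prefactor in the bound for vanilla Q-learning, but its dominant term has the same geometric rate. This leaves the motivating question open: *can some choice of the coefficients, perhaps with a few more momentum terms, improve the order of the complexity?*

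Arbitrary coefficient sequences are hard to rule out. Irregular schedules can accelerate even plain gradient descent (Agarwal et al., 2021; Altschuler and Parrilo, 2023). Moreover, the usual lower bounds based on polynomials do not depend on how many vectors a method stores. This paper gives a negative answer that covers such schedules and every fixed number of momentum terms.

### 1.1 Main Contributions

We consider problems on which one step of fitted Q-iteration shrinks the distance to the solution by a factor $\rho<1$. The case $\rho=0$ is least squares. Our contribution has three parts.

First, we prove that every $\rho>0$, however small, rules out polynomial acceleration with bounded memory (Theorem 1). For each $m$ and each $p<1$, a method that stores $m$ vectors needs $\Omega(\kappa^p\log(1/\varepsilon))$ iterations. Its coefficients may be large, negative, aperiodic, and tuned to $\kappa$, $\rho$ and $\varepsilon$. The same proof shows that no such method accelerates quadratic minimization under a fixed relative gradient error (Corollary 1). The main tool is a matrix inequality (Proposition 1), which we prove through the theory of Volterra operators. To our knowledge, the earlier obstructions for finite-memory momentum treat constant coefficients or particular algorithms.

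Second, we show that the memory restriction cannot be dropped. With $\mathcal O(\log\kappa)$ MomentumQ stages in series, the exponent falls below one for every $\rho<1$ and approaches $1/2$ as $\rho\to0$. This guarantee extends to a single Markovian trajectory (Theorem 2).

Finally, we show that the need for memory is specific to control. In policy evaluation, MomentumQ reproduces the output of any momentum method, whatever its memory (Proposition 2).

### 1.2 Related work

**Q-learning with function approximation:** Melo et al. (2008) proved convergence under a condition on the behavior policy, and Chen et al. (2019) gave finite-sample bounds under a similar condition. For policy evaluation, Li et al. (2023) proved a lower bound in terms of the discount factor and nearly matched it for well-conditioned features. Their lower bound does not involve memory.

**Momentum-based Q-learning:** Besides the works above, Lee (2026) gives conditions under which a small heavy-ball gain speeds up a corrected form of linear Q-learning. Such instance-wise improvements are compatible with our worst-case result.

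**Momentum and memory in optimization:** For symmetric linear iterations with constant coefficients, one extra stored vector is already optimal (Sarlette, 2014). Yarotsky and Velikanov (2024) showed that *stationary* finite-memory methods do not improve the exponents of stochastic gradient descent on quadratics with power-law spectra. Yarotsky (2025) improved these exponents by fractional-order methods with infinite memory, and approximated them by finite-memory ones. These two papers are the closest to ours in spirit. Lessard et al. (2016) and Gannot (2022) analyzed the sensitivity of constant-coefficient methods to relative gradient errors.

**Tools from control and operator theory:** Measuring memory by the ranks of off-diagonal blocks is standard for time-varying systems (Dewilde and van der Veen, 1998). Lemma 2 is a finite-horizon form of the necessity of the scaled small-gain condition (Megretski and Treil, 1993; Shamma, 1994). Appendix C builds on the triangular theory of Volterra operators (Gohberg and Krein, 1970) and on determinants of semi-separable kernels (Gohberg and Kaashoek, 1984). The cascade is Bode's (1945) constant-phase design, realized as in Oustaloup et al. (2000). Its exponent is the classical one for a corner in the complex plane, and we claim no novelty for that design.

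### 1.3 Organization

Section 2 gives the background and Section 3 defines the algorithms. Section 4 states the results and Section 5 concludes. The proofs are in the appendices.

## 2 Preliminaries

### 2.1 Markov Decision Process

We consider a discounted Markov decision process (MDP) $(\mathcal X,\mathcal U,P,R,\gamma)$ with $\gamma\in(0,1)$. Each state $x$ has a finite set $U(x)$ of admissible actions. The optimal Q-function is the unique bounded solution of
$$Q^\star(x,u)=R(x,u)+\gamma\,\mathbb E_{x'\sim P(\cdot|x,u)}\max_{u'\in U(x')}Q^\star(x',u').$$

### 2.2 Q-learning with Linear Function Approximation

Given features $\Phi(x,u)\in\mathbb R^d$, we approximate $Q^\star(x,u)$ by $\Phi(x,u)^T\theta$. A transition $(x,u,x')$ yields the semi-gradient
$$g(\theta;x,u,x')=\Big(\Phi(x,u)^T\theta-R(x,u)-\gamma\max_{u'\in U(x')}\Phi(x',u')^T\theta\Big)\Phi(x,u).$$
For a fixed behavior policy with stationary distribution $\mu$, we put
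$$\bar g(\theta)=\mathbb E_\mu\, g(\theta;x,u,x'),\qquad \Sigma=\mathbb E_\mu\,\Phi(x,u)\Phi(x,u)^T.$$
Fitted Q-iteration is the map $\theta\mapsto\theta-\Sigma^{-1}\bar g(\theta)$.

We also consider *$\xi$-greedy sampling*, in which the action is uniform with probability $\xi$ and greedy for $\theta$ otherwise. In that case $\bar g(\theta)$ is the mean under the stationary distribution of this policy, and $\Sigma$ is the feature covariance under the uniform policy.

Unmarked norms are Euclidean or operator norms, and $\|\theta\|_\Sigma^2=\theta^T\Sigma\theta$.

## 3 Momentum Algorithms

Below, $g_k$ is the semi-gradient used at $\theta_k$. With *expected updates*, $g_k=\bar g(\theta_k)$.

### 3.1 Momentum with Bounded Memory

MomentumQ (Weng et al., 2020) is the recursion
$$\theta_{k+1}=\theta_k+(b_k+c_k)(\theta_k-\theta_{k-1})-a_k(1+b_k)g_k+a_kb_kg_{k-1},\tag{1}$$
with $\theta_{-1}=\theta_0$ and $g_{-1}=0$. We study a much larger class.

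**Definition 1.** A *momentum method* with $T\ge1$ steps is given by a real, strictly lower triangular matrix $H=(h_{kj})_{0\le k,j\le T}$ with $h_{k+1,k}\ne0$ for $k\le T-2$. It computes
$$\theta_k=\theta_0-\sum_{j<k}h_{kj}\,g_j\tag{2}$$
and outputs $\theta_T$. The *memory* of a lower triangular matrix is the largest rank of its blocks $(h_{kj})_{k\ge t>j}$, over all $t$.

Suppose an implementation stores $m$ vectors besides $\theta_0$ and updates them by linear combinations with predetermined scalar coefficients. The semi-gradients before time $t$ then affect later iterates only through these vectors, so the memory is at most $m$. Thus (1) has memory at most three for every schedule. Returning a weighted average of the iterates adds at most one.

The condition $h_{k+1,k}\neq0$ says that each semi-gradient enters the next iterate, with a weight that may be arbitrarily small. For (1) it reads $a_k(1+b_k)\ne0$.

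### 3.2 Cascaded MomentumQ

With one stage, the following algorithm is (1) with constant coefficients. Each further stage applies the same kind of momentum to the output of the previous stage, on a longer time scale.

> **Algorithm 1: Cascaded MomentumQ**
>
> **Input:** $\theta_0$, $\kappa$, $T$, an exponent $p\in(1/2,1)$, and a spacing $\delta>0$.
>
> Set $\beta=1/p-1$, $a=\delta/6$, $n=\lceil (p\log\kappa)/\delta\rceil$, $z_i=ae^{-(i-1)\delta}$, $r_i=z_ie^{-\beta\delta}$, and $g^{(i)}_{-1}=0$.
>
> **for** $k=0,\dots,T-1$ **do**
> 1. $g^{(0)}_k=g_k$;
> 2. for $i=1,\dots,n$: $\;g_k^{(i)}=(1-r_i)g_{k-1}^{(i)}+g_k^{(i-1)}-(1-z_i)g_{k-1}^{(i-1)}$;
> 3. $\theta_{k+1}=\theta_k-a\,g_k^{(n)}$.
>
> **Output:** $\theta_T$, or the weighted average $\theta_{\rm out}$ of Theorem 2.

The iteration has memory at most $n+2$.

## 4 Complexity Analysis

### 4.1 Lower Bound for Bounded Memory

We work under two assumptions.

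**Assumption 1.** $\kappa^{-1}I\preceq\Sigma\preceq I$ for some $\kappa\ge2$.

**Assumption 2.** There are $\theta^\star$ and $\rho\in(0,1)$ such that, for all $\theta$,
$$\|\theta-\Sigma^{-1}\bar g(\theta)-\theta^\star\|_\Sigma\le\rho\,\|\theta-\theta^\star\|_\Sigma .$$

The upper bound in Assumption 1 is only a normalization, because rescaling the features amounts to rescaling $H$.

Assumption 2 implies the stability condition of Weng et al. (2020), in the form
$$(\theta-\theta^\star)^T\bar g(\theta)\ge\frac{1-\rho}{\kappa}\|\theta-\theta^\star\|^2.$$
Like that condition, it compares $\theta$ only with $\theta^\star$. It holds with $\rho=\gamma$ in on-policy evaluation. It also follows from the condition $\gamma^2\,\mathbb E_\mu\max_u(\Phi(x,u)^T\theta)^2\le\rho^2\|\theta\|_\Sigma^2$, which is of the type used by Melo et al. (2008) and Chen et al. (2019).

Put $y=\Sigma^{1/2}(\theta-\theta^\star)$. Assumption 2 says that $\bar g(\theta)=\Sigma^{1/2}(y-v)$ for some $v$ with $\|v\|\le\rho\|y\|$. Hence
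$$\|\theta-\bar g(\theta)-\theta^\star\|^2\le\|\theta-\theta^\star\|^2-\|y\|^2+\|v\|^2\le\Big(1-\frac{1-\rho^2}{\kappa}\Big)\|\theta-\theta^\star\|^2 .$$
So for fixed $\rho$, vanilla Q-learning reduces the $\Sigma$-norm error by a factor $\varepsilon$ in $\mathcal O(\kappa\log(\kappa/\varepsilon))$ expected updates. This is the baseline.

In the same coordinates, (2) becomes
$$y_k=y_0-\sum_{j<k}h_{kj}\,\Sigma\,(y_j-v_j).\tag{3}$$
An *$\varepsilon$-bad trajectory* is a solution of (3), in any finite dimension, such that $\Sigma$ is diagonal with entries in $(1/\kappa,1)$ and
$$\|v_k\|<\rho\|y_k\|\quad(k<T),\qquad \|y_T\|>\varepsilon\|y_0\|.$$
Here the $v_k$ are chosen freely at each step. The first lemma shows that a fixed MDP can imitate them.

**Lemma 1.** *Let $\gamma\in(0,1)$, and suppose a momentum method has an $\varepsilon$-bad trajectory. Then there are a finite MDP with discount factor $\gamma$, features satisfying Assumptions 1 and 2 with $Q^\star=\Phi^T\theta^\star$, and an initial point for which the method with expected updates has*
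$$\|\theta_T-\theta^\star\|_\Sigma>\varepsilon\|\theta_0-\theta^\star\|_\Sigma .\tag{4}$$
*The instance can be taken in either of two forms.*

*(a) There are two actions. The behavior policy is fixed, has full support, and induces an irreducible aperiodic chain.*

*(b) Sampling is $\xi$-greedy, for any given $\xi\in(0,1-\rho]$. All features satisfy $\Phi^T\Sigma^{-1}\Phi\le6d$. Under every stationary policy, the chain is within $2^{-k}$ of stationarity in total variation after $k$ steps.*

The second lemma describes the methods that have no bad trajectory.

**Lemma 2.** *Let $\varepsilon\le1/2$. Suppose $H$ has memory at most $m$ and no $\varepsilon$-bad trajectory. Then there is a strictly lower triangular matrix $N$, of size at most $T+1$ and memory at most $m$, such that*
$$\frac\rho2\le\|N\|\le\frac1\rho,\qquad\|(I-N)^{-1}\|\ge\frac\rho\varepsilon,\qquad\sup_{0\le\lambda\le1}\Big\|\Big(I+\lambda\,\frac\kappa2N\Big)^{-1}\Big\|\le1+\frac1\rho .$$

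A fast method thus produces a small matrix $\frac\kappa2N$ with a large norm and a bounded resolvent. Our main technical result says that this is impossible with bounded memory.

**Proposition 1.** *For all $m\geq 1$, $M\ge1$ and $q>1$ there is $C_0<\infty$ with the following property. If $A$ is a strictly lower triangular $n\times n$ matrix with memory at most $m$, and $\|(I+\lambda A)^{-1}\|\le M$ for all $\lambda\in[0,1]$, then*
$$\|A\|\le C_0\,n^q .$$

No exponent below one would work. The matrix with ones below the diagonal has memory one, satisfies the resolvent bound with $M=2$, and has norm of order $n$.

**Theorem 1.** *For all $m\ge1$, $\rho\in(0,1)$ and $p\in(0,1)$ there is $c=c(m,\rho,p)>0$ such that the following holds. Let $\gamma\in(0,1)$, $\kappa\ge2$ and $\varepsilon\in(0,1/2]$. Every momentum method with memory at most $m$ and*
$$T\le c\,\kappa^p\log(1/\varepsilon)$$
*fails, in the sense of (4), on an instance of each of the two forms in Lemma 1.*

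**Proof Sketch for Theorem 1.** Lemmas 1 and 2 reduce the theorem to Proposition 1. A sequence of counterexamples to that proposition has a scaling limit. The limit is a nonzero continuous-time Volterra operator $V$ with bounded memory, and it is of trace class because $q>1$.

On a suitable time interval, the memory cannot change. There $V$ differs by a finite-rank operator from a Volterra operator that runs backwards in time. Both have Fredholm determinant one, so the backward resolvent grows only polynomially on the positive axis.

A volume argument then shows that $z\mapsto(I+zV)^{-1}$ has order zero on that interval. An entire function of order zero that is bounded on a ray is constant, which gives a contradiction. ∎

Theorem 1 shows that vanilla Q-learning already has the best exponent of $\kappa$ among methods with bounded memory. In particular, no choice of $a_k,b_k,c_k$ with $a_k(1+b_k)\neq0$ improves it. The hard instances have no approximation error. Those of form (b) also mix quickly and are well covered by the data.

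The argument also applies in optimization.

**Corollary 1.** *Under the hypotheses of Theorem 1, there are a quadratic $f$ with $\kappa^{-1}I\preceq\nabla^2f\preceq I$, an initial point, and vectors $g_k$ with $\|g_k-\nabla f(\theta_k)\|\le\rho\|\nabla f(\theta_k)\|$, such that (2) gives $\|\nabla f(\theta_T)\|>\varepsilon\|\nabla f(\theta_0)\|$.*

### 4.2 Acceleration with Logarithmic Memory

Define
$$p_\rho=\frac{\pi}{2(\pi-\arcsin\rho)}\in(1/2,1).$$
For sampled updates we need one more assumption.

**Assumption 3.** The behavior policy is fixed, and
$$\tau:=1+4\sum_{j\ge0}\sup_x d_{TV}\big(\mathbb P(x_j\in\cdot\,|\,x_0=x),\mu\big)<\infty .$$
All features satisfy $\Phi^T\Sigma^{-1}\Phi\le L$. On every possible transition, the temporal difference at $\theta^\star$ is at most $\sigma$ in absolute value.

The constants $\tau,L,\sigma$ are unchanged by invertible linear maps of the features, so they do not hide a dependence on $\kappa$.

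**Theorem 2.** *For $\rho\in(0,1)$ and $p\in(p_\rho,1)$ there are $\delta,c,C>0$, depending only on $\rho$ and $p$, such that Algorithm 1 has memory at most $C\log\kappa$ and satisfies the following under Assumptions 1 and 2.*

*(i) With expected updates,*
$$\|\theta_T-\theta^\star\|_\Sigma\le C\kappa^pe^{-cT/\kappa^p}\|\theta_0-\theta^\star\|_\Sigma .$$

*(ii) Suppose Assumption 3 also holds, and $g_k$ averages the semi-gradients at $\theta_k$ over the next $B\ge C\tau L^2$ transitions of a single trajectory. Let $\nu=\delta^2ae^{-n\delta}$. Let $\theta_{\rm out}$ be the average of $\theta_0,\dots,\theta_T$ with weights proportional to $(1-\nu)^{-2k}$. Then*
$$\big(\mathbb E\|\theta_{\rm out}-\theta^\star\|_\Sigma^2\big)^{1/2}\le C\kappa^pe^{-cT/\kappa^p}\|\theta_0-\theta^\star\|_\Sigma+C\sigma\sqrt{\tau L/B}.$$

Neither a projection nor a boundedness assumption on the iterates is needed.

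Theorems 1 and 2 give a polynomial separation for every $\rho\in(0,1)$. At $\rho=0.01$, for example, logarithmic memory attains the exponent $0.502$. No fixed memory attains any exponent below one.

### 4.3 Policy Evaluation

In policy evaluation $\bar g$ is affine, and the separation disappears.

**Proposition 2.** *For every momentum method with $T$ steps, some schedule for (1) with at most $T$ steps produces the same output whenever expected updates are used and $\bar g(\theta)=A(\theta-\theta^\star)$ for a matrix $A$.*

So Theorem 1 cannot be proved with affine instances, or by an eigenvalue analysis at a fixed greedy policy.

## 5 Conclusion

We showed that predetermined momentum with any fixed number of stored vectors cannot improve the worst-case exponent of the condition number in linear Q-learning. Logarithmically many vectors can.

The lower bound has limits. Its constant comes from a compactness argument and is not explicit, so we do not determine how fast the memory must grow. It concerns expected updates, and the hard MDP depends on the schedule. It does not cover randomized or data-dependent coefficients, or the smaller class of problems on which fitted Q-iteration contracts between *all* pairs of points. Target networks and matrix preconditioners also fall outside Definition 1.

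# Appendices

Notation introduced in an appendix is local to it.

## A Proof of Lemma 1

By appending a zero coordinate we may assume $d\ge2$. Since $h_{k+1,k}\neq0$, the map $(v_0,\dots,v_{T-2})\mapsto(y_1,\dots,y_{T-1})$ defined by (3) is an affine bijection. A bad trajectory is defined by strict inequalities. After a small perturbation we may therefore assume that $y_0,\dots,y_{T-1}$ are nonzero and pairwise non-parallel.

Write $\hat y_k=y_k/\|y_k\|$, and let $e_i$ be the coordinate vectors. In both constructions all rewards are zero, $\theta^\star=0$, and $\theta_0=\Sigma^{-1/2}y_0$.

**Form (a).** Choose even continuous functions $\chi_k$ from the unit sphere to $[0,1]$, with disjoint supports and $\chi_k(\hat y_k)=1$. Define
$$F_0(y)=\|y\|\sum_{k<T}\chi_k\big(y/\|y\|\big)\frac{v_k}{\|y_k\|},\qquad F_0(0)=0.$$
Then $F_0(y_k)=v_k$, and $\|F_0(y)\|\le\rho_0\|y\|$ for some $\rho_0<\rho$.

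The cosine transform is injective on even measures (Schneider, 2014, Section 3.5). That is, an even finite signed measure on the sphere that annihilates every function $|\psi^Ty|$ is zero. By the Hahn–Banach theorem, these functions span a dense subspace of the even continuous functions. Since $|t|=t_++(-t)_+$, we can approximate $F_0$ uniformly on the sphere by maps
$$F(y)=\sum_{j=1}^ns_j\,e_{i_j}\,(\psi_j^Ty)_+,\qquad s_j\in\{-1,1\}.$$
Take $F$ close enough that $\|F(y)\|\le\rho\|y\|$ and that (3), run with $v_j=F(y_j)$, still has $\|y_T\|>\varepsilon\|y_0\|$. By adding terms with $\psi_j=0$, we may assume that each index $i$ occurs equally often.

The states are $o$ and the pairs $j,j'$ for $j\le n$. Transitions do not depend on the action. From $o$ the chain stays put with probability $1/2$ and otherwise moves to a uniform $j$. It then moves $j\to j'\to o$. Hence $\mu(j)=\mu(j')=1/(4n)$. With actions $u\in\{0,1\}$, set
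$$\Phi(o,u)=\Phi(j',0)=0,\qquad\Phi(j,u)=2\sqrt d\,s_j\Sigma^{1/2}e_{i_j},\qquad\Phi(j',1)=\frac{2n}{\gamma\sqrt d}\Sigma^{1/2}\psi_j .$$
Let the behavior policy take action $1$ with probability $\eta>0$. The feature covariance $\Sigma_\eta$ satisfies $\Sigma_\eta\succeq\Sigma$ and tends to $\Sigma$ as $\eta\to0$. Substitution gives
$$\bar g(\theta)=\Sigma_\eta\theta-\Sigma^{1/2}F(\Sigma^{1/2}\theta).$$
Assumption 2 follows from $\Sigma_\eta\succeq\Sigma$. Assumption 1 and (4) hold for small $\eta$ by continuity.

**Form (b).** For $k<T$, let $W_k$ be a scalar multiple of a symmetric orthogonal matrix such that $(1-\xi)W_ky_k=v_k$. Then $(1-\xi)\|W_k\|<\rho$, so $\|W_k\|<1$.

The state $o$ has actions $(k,\pm)$ for $k<T$, with
$$\Phi(o,(k,+))=\eta\,\Sigma^{1/2}\hat y_k,\qquad\Phi(o,(k,-))=0.$$
Action $(k,\pm)$ stays at $o$ with probability $1/2$. Otherwise it leads to the state $(k,\pm,i)$, with $i$ uniform in $\{1,\dots,d\}$. That state has one action, which returns to $o$ and has feature
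$$\sqrt{3d}\,\Sigma^{1/2}(I\mp W_k)^{1/2}e_i.$$
Every policy has $\mu(o)=2/3$. Every step ends at $o$ with probability at least $1/2$, which gives the mixing bound.

Under the uniform policy the terms $\pm W_k$ cancel, so the covariance is $\Sigma+\mathcal O(\eta^2)$. If the greedy action at $y=\Sigma^{1/2}\theta$ is $(k,\pm)$, then
$$\bar g(\theta)=\Sigma^{1/2}\big(y\mp(1-\xi)W_ky\big)+\mathcal O(\eta\|y\|).$$
Ties give convex combinations of these expressions. Thus Assumptions 1 and 2 and the bound $6d$ hold for small $\eta$.

In a neighborhood of $y_k$ that does not depend on $\eta$, the unique greedy action is $(k,+)$. By induction on $k$, the iterates converge to the bad trajectory as $\eta\to0$. This proves (4). ∎

## B Proof of Lemma 2

Put $N_\lambda=\lambda H(I+\lambda H)^{-1}$. For a splitting of the indices into early ones (1) and late ones (2),
$$\big((I+\lambda H)^{-1}\big)_{21}=-\lambda(I+\lambda H_{22})^{-1}H_{21}(I+\lambda H_{11})^{-1}.\tag{5}$$
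So $(I+\lambda H)^{-1}$ and $N_\lambda$ have memory at most $m$.

**Step 1: Weights.** In dimension one, with $\Sigma=\lambda$, the solution of (3) is
$$y=y_0(I-N_\lambda)\mathbf 1+N_\lambda v\in\mathbb R^{T+1}.$$
Associate with it the vector with coordinates $\rho^2y_k^2-v_k^2$ for $k<T$ and last coordinate $y_T^2-\varepsilon^2y_0^2$. Finite sums of such vectors, with $\lambda\in(1/\kappa,1)$, form a convex cone. A sum whose coordinates are all positive is exactly a bad trajectory, so the cone misses the open positive orthant.

By separation there are $\omega_0,\dots,\omega_T\ge0$, not all zero, such that
$$\rho^2\sum_{k<T}\omega_ky_k^2+\omega_Ty_T^2\le\sum_{k<T}\omega_kv_k^2+\omega_T\varepsilon^2y_0^2\tag{6}$$
for all $y_0$ and $v$. By continuity this holds for all $\lambda\in[1/\kappa,1]$.

Take $v=0$ and $y_0=1$. Each $y_k$ is then a nonzero polynomial in $\lambda$, so for some $\lambda$ none of them vanishes. Hence (6) is impossible with $\omega_T=0$, and we normalize $\omega_T=1$.

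**Step 2: Scaling.** Let $\mathcal I=\{k:\omega_k>0\}$. By (6) with $y_0=0$, the vectors that vanish on $\mathcal I$ form an invariant subspace of $N_\lambda$. This subspace is also invariant under $H=\lambda^{-1}\sum_{i\ge1}N_\lambda^i$. Passing to the principal submatrix on $\mathcal I$ therefore commutes with forming $N_\lambda$.

Let $D=\operatorname{diag}(\sqrt{\omega_k})_{k\in\mathcal I}$ and $\tilde N_\lambda=D(N_\lambda)_{\mathcal I\mathcal I}D^{-1}$. Inequality (6) gives $\|\tilde N_\lambda\|\le1/\rho$ for $\lambda\in[1/\kappa,1]$. Set $N=\tilde N_{1/\kappa}$, which has memory at most $m$. For $\lambda\in[0,1]$, the number $\lambda'=1/\kappa+\lambda/2$ lies in $[1/\kappa,1]$, and
$$\Big(I+\lambda\frac\kappa2N\Big)^{-1}=I-\frac{\lambda}{2\lambda'}\tilde N_{\lambda'} .$$
This proves the resolvent bound.

**Step 3: Lower bounds.** Let $w=D\mathbf 1$, so that $\|w\|\ge w_T=1$. Taking $v=0$, $y_0=1$ and $\lambda=1/\kappa$ in (6) gives
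$$\|(I-N)w\|\le\varepsilon/\rho,\qquad|1-(Nw)_T|\le\varepsilon.$$
The first inequality gives $\|(I-N)^{-1}\|\ge\rho/\varepsilon$. If $\|N\|<\rho/2$, it also gives $\|w\|\le2\varepsilon/\rho\le1/\rho$. Then $|(Nw)_T|<1/2$, which contradicts the second inequality. ∎

## C Proof of Proposition 1

We first prove three lemmas. All Hilbert spaces are complex.

**Lemma 3.** *Let $X$ be block lower triangular, with $n$ diagonal blocks that each have norm at most $1/2$. Then $\|(I-X)^{-1}\|\le(3+2\|X\|)^n$.*

**Proof.** If $w=y+Xw$, then $\|w_i\|\le2\|y\|+2\|X\|\|w_{<i}\|$. So $\|y\|+\|w_{\le i}\|$ grows by a factor of at most $3+2\|X\|$ with each block. ∎

A *continuous chain* is an increasing, strongly continuous family of orthogonal projections $E_t$ that runs from $0$ to $I$ as $t$ runs over a compact interval. An operator $X$ is *lower triangular* if $E_tX(I-E_t)=0$ for all $t$. It is *upper triangular* if $(I-E_t)XE_t=0$ for all $t$.

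For $J=[s,t]$, put $E_J=E_t-E_s$, and let $X_J$ be the compression of $X$ to the range of $E_J$. Compression is multiplicative on lower triangular operators. We write $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm. The next lemma is classical.

**Lemma 4.** *Let $X$ be compact and lower triangular for a continuous chain.*

*(i) The spectrum of $X$ is $\{0\}$. The same holds for compact upper triangular operators.*

*(ii) If $Z$ has finite rank and $(I-E_t)ZE_t=(I-E_t)XE_t$ for all $t$, then $\|X_J\|\le\|Z_J\|_{\rm HS}$ for every interval $J$.*

**Proof.** As the mesh of a partition tends to zero, the norms of the diagonal blocks of $X$ tend to zero uniformly. For an operator of rank one this follows from the uniform continuity of $t\mapsto E_tx$. It extends to compact operators by approximation.

So for each $z$ and every fine enough partition, $I+zX$ is block triangular with invertible diagonal blocks. This proves (i). Also, $X_J$ is the norm limit of its strictly lower block parts. These equal the corresponding parts of $Z_J$, whose norms are at most $\|Z_J\|_{\rm HS}$. ∎

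The following lemma is the core of the lower bound.

**Lemma 5.** *Let $(E_t)_{0\le t\le1}$ be a continuous chain on a nonzero Hilbert space. No lower triangular trace class operator $V$ has all of the following properties.*

1. *The ranks of $(I-E_t)VE_t$ are bounded.*
2. *$\|(I+\lambda V)^{-1}\|\le M$ for all $\lambda\ge0$, for some $M$.*
3. *$(I+\lambda V)^{-1}\to0$ strongly as $\lambda\to\infty$.*

**Proof.** Suppose that $V$ has them.

**Step 1: An interval of constant rank.** Let $r$ be the largest rank of $(I-E_t)VE_t$, attained at $t_0$. Slightly enlarge the closed interval $\{t:E_t=E_{t_0}\}$, within $[0,1]$, to $J=[a,b]$. Then $E_J\neq0$. Rank is lower semicontinuous under strong limits, so
$$\Gamma=(I-E_b)VE_a$$
has rank $r$ if the enlargement is small enough. With $\Gamma^\dagger$ the pseudoinverse, define
$$K=E_JVE_a\,\Gamma^\dagger\,(I-E_b)VE_J .$$
For $t\in J$, the operator $(I-E_t)VE_t$ has the block form
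$$\begin{pmatrix}E_{[t,b]}VE_a&E_{[t,b]}VE_{[a,t]}\\ \Gamma&(I-E_b)VE_{[a,t]}\end{pmatrix}.$$
Its rank equals that of $\Gamma$, so the Schur complement of $\Gamma$ vanishes. That is,
$$E_{[t,b]}VE_{[a,t]}=E_{[t,b]}KE_{[a,t]}.$$

From now on we replace $V$ by $V_J$ and restrict the chain to $J$. Properties 2 and 3 persist, because compression is multiplicative. We have shown that $G=V-K$ is *upper* triangular, where $K$ has rank at most $r$.

**Step 2: A determinant identity.** Put $S_\lambda=(I+\lambda V)^{-1}$ and $N_\lambda=I-S_\lambda$. The operator $N_\lambda$ is compact and lower triangular. Factor $K=XY$ through $\mathbb C^r$, with $\|X\|\le1/M$.

For trace class $W$, the Fredholm determinant $\det(I+W)$ is the product of the numbers $1+\zeta$ over the eigenvalues $\zeta$ of $W$, and it is multiplicative (Simon, 2005, Chapter 3). Both $V$ and $G$ are trace class, so Lemma 4(i) gives
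$$\det(I+\lambda V)=\det(I+\lambda G)=1.$$
Since $I+\lambda G=(I+\lambda V)(I-\lambda S_\lambda XY)$, the $r\times r$ matrix
$$\Delta_\lambda=I_r-\lambda YS_\lambda X$$
has determinant one. Its norm is $\mathcal O(\lambda)$ as $\lambda\to\infty$, so $\|\Delta_\lambda^{-1}\|=\mathcal O(\lambda^{r-1})$.

The Woodbury identity gives
$$(I+\lambda G)^{-1}=S_\lambda+Z_\lambda,\qquad Z_\lambda=X_\lambda Y_\lambda,\quad X_\lambda=S_\lambda X,\quad Y_\lambda=\lambda\Delta_\lambda^{-1}YS_\lambda .$$
Here $\|X_\lambda\|\le1$ and $\|Y_\lambda\|=\mathcal O(\lambda^r)$. The operator $(I+\lambda G)^{-1}$ is upper triangular, because its Neumann series converges. Therefore
$$(I-E_t)Z_\lambda E_t=(I-E_t)N_\lambda E_t\quad\text{for all }t.\tag{7}$$

**Step 3: A partition with few intervals.** Fix $\lambda\ge2$ and define the $r\times r$ matrices
$$W_t=I_r+Y_\lambda E_tY_\lambda^*,\qquad O_t=X_\lambda^*(I-E_t)X_\lambda .$$
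The operator in (7) has rank at most $r$ and norm at most $M+1$. Hence
$$\operatorname{tr}(O_tW_t)=\operatorname{tr}O_t+\|(I-E_t)Z_\lambda E_t\|_{\rm HS}^2\le C_1:=1+r+r(M+1)^2 .$$

Let $\eta=1/(16C_1)$. The function $\log\det W_t$ is continuous and nondecreasing, and its total increase is $\mathcal O(\log\lambda)$. So we can partition the chain into $\mathcal O(\log\lambda)$ intervals $[s,t]$ with $\det W_t\le(1+\eta)\det W_s$.

On such an interval, the eigenvalues of $W_s^{-1/2}W_tW_s^{-1/2}$ are at least one and have product at most $1+\eta$. Thus $W_t-W_s\preceq\eta W_s$, and
$$\|(Z_\lambda)_{[s,t]}\|_{\rm HS}^2\le\operatorname{tr}\big(O_s(W_t-W_s)\big)\le\eta C_1=\frac1{16}.$$
By (7) and Lemma 4(ii), $\|(N_\lambda)_{[s,t]}\|\le1/4$. Since $I+\lambda V_{[s,t]}=(I-(N_\lambda)_{[s,t]})^{-1}$, we obtain
$$\|\lambda V_{[s,t]}\|\le1/3.$$

**Step 4: The contradiction.** Apply Lemma 3 to $-zV$ with this partition. For every complex $z$ with $|z|=\lambda$,
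$$\|(I+zV)^{-1}\|\le(3+2\lambda\|V\|)^{\mathcal O(\log\lambda)}=\exp\big(\mathcal O(\log^2\lambda)\big).$$
So for a unit vector $x$, the entire function $z\mapsto\langle(I+zV)^{-1}x,x\rangle$ has order zero. It is bounded on the positive axis.

By the Phragmén–Lindelöf principle, an entire function of order less than $1/2$ that is bounded on a ray is constant. But this function equals $1$ at $z=0$ and tends to $0$ along the positive axis. ∎

**Proof of Proposition 1.** Suppose there are matrices $A_i$ of sizes $n_i$ that satisfy the hypotheses, with $\|A_i\|/n_i^q\to\infty$. We construct an operator that Lemma 5 forbids.

**Step 1: Normalization.** A principal submatrix on an interval $J$ of indices satisfies the same hypotheses. Replace $A_i$ by the one that maximizes $\|(A_i)_J\|/|J|^q$, and let $n_i$ denote its size. Then $\|A_i\|\to\infty$. The matrix $B_i=A_i/\|A_i\|$ satisfies
$$\|(B_i)_J\|\le(|J|/n_i)^q,\qquad\|(I+\lambda B_i)^{-1}\|\le M\quad\text{for }0\le\lambda\le\|A_i\|.$$

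Number the coordinates from $1$ to $n_i$. For $t\in[0,1]$, let $P_{i,t}$ project onto the coordinates $k\le tn_i$. Consider $J=\{k:sn_i<k\le tn_i\}$. If $|J|\le1$ then $(B_i)_J=0$, and otherwise $|J|\le2(t-s)n_i$. In both cases $\|(B_i)_J\|\le(2(t-s))^q$.

**Step 2: The limit.** Fix a free ultrafilter, and let $\mathcal H$ be the ultraproduct of the spaces $\mathbb C^{n_i}$. This is the Hilbert space of bounded sequences, with inner product $\lim_i\langle x_i,y_i\rangle$ along the ultrafilter, modulo sequences of norm zero. Bounded sequences of matrices act on $\mathcal H$. This action preserves sums, products, adjoints and upper bounds on rank. The norm of the resulting operator is the limit of the norms.

We obtain an operator $B$ with $\|B\|=1$, and increasing projections $P_t$ with $P_0=0$ and $P_1=I$. Put $\mathcal F_t=\ker P_t$ and $S_\lambda=(I+\lambda B)^{-1}$. They have the following properties.

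- $\|S_\lambda\|\le M$ for all $\lambda\ge0$.
- $B$ and $S_\lambda$ leave each $\mathcal F_t$ invariant.
- $(I-P_t)BP_t$ and $(I-P_t)S_\lambda P_t$ have rank at most $m$, the latter by (5).

In addition, for $s<t$,
$$\|(P_t-P_s)B(P_t-P_s)\|\le(2(t-s))^q.\tag{8}$$

Divide $[0,1]$ into $j$ equal intervals. Then $B$ differs from its block diagonal part by an operator of rank at most $jm$. By (8), its $(jm+1)$-st singular value is at most $(2/j)^q$. Since $q>1$, the operator $B$ is trace class.

**Step 3: Restriction to the range.** The chain $P_t$ may have jumps, because a single iteration can have a large influence. We remove them by restricting $B$ to $\mathcal H_0=\overline{\operatorname{ran}B}\neq\{0\}$.

Since $S_\lambda B=(I-S_\lambda)/\lambda$, we have $S_\lambda\to0$ strongly on $\mathcal H_0$. On $\ker B$ we have $S_\lambda=I$. For any $x$, a weak cluster point $x'$ of $S_\lambda x$ as $\lambda\to\infty$ satisfies $Bx'=0$ and $x-x'\in\mathcal H_0$. Hence $\mathcal H=\ker B\oplus\mathcal H_0$, and $I-S_\lambda$ converges strongly to a projection $\Pi$ onto $\mathcal H_0$.

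The projection $\Pi$ need not be orthogonal. As a strong limit, it has norm at most $M+1$, leaves each $\mathcal F_t$ invariant, and satisfies $\operatorname{rank}(I-P_t)\Pi P_t\le m$.

Let $V=B|_{\mathcal H_0}$ and $\mathcal G_t=\mathcal H_0\cap\mathcal F_t$. Let $E_t$ be the orthogonal projection of $\mathcal H_0$ onto $\mathcal H_0\ominus\mathcal G_t$. Then $V$ is trace class, is lower triangular for $(E_t)$, and has properties 2 and 3 of Lemma 5. It remains to check property 1 and continuity.

**Step 4: The ranks are bounded.** Let $x\in\mathcal H_0\ominus\mathcal G_t$ satisfy
$$(I-P_t)\Pi P_tx=0,\qquad(I-P_t)BP_tx=0.$$
These are at most $2m$ linear conditions. Since $x=\Pi x$, the first gives
$$(I-P_t)x=\Pi(I-P_t)x\in\mathcal G_t.$$
This vector is orthogonal to $x$, so it is zero. The second condition now gives $(I-P_t)Bx=0$, so $Bx\perp\mathcal G_t$. Hence $\operatorname{rank}(I-E_t)VE_t\le2m$.

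**Step 5: The chain is continuous.** Let $s<t$ and $x\in\mathcal G_s$. Then $\Pi(I-P_t)Bx\in\mathcal G_t$, and $P_tBx=(P_t-P_s)B(P_t-P_s)x$. By (8),
$$\operatorname{dist}(Bx,\mathcal G_t)\le\|\Pi P_tBx\|\le(M+1)(2(t-s))^q\|x\|.\tag{9}$$
Fix $u\in[0,1]$ and put
$$\mathcal G_-=\bigcap_{s<u}\mathcal G_s,\qquad\mathcal G_+=\overline{\bigcup_{t>u}\mathcal G_t},$$
with $\mathcal G_-=\mathcal H_0$ if $u=0$ and $\mathcal G_+=\{0\}$ if $u=1$. Inequality (9) gives $B\mathcal G_-\subseteq\mathcal G_+$. Also, $S_\lambda$ leaves $\mathcal G_+$ invariant. So every $x\in\mathcal G_-$ satisfies
$$x=\lim_{\lambda\to\infty}\lambda S_\lambda Bx\in\mathcal G_+ .$$
Thus $\mathcal G_-=\mathcal G_+$, which is strong continuity at $u$.

The operator $V$ now contradicts Lemma 5. ∎

## D Proof of Theorem 1 and Corollary 1

Suppose the method has no $\varepsilon$-bad trajectory, and let $N$ be given by Lemma 2. Apply Proposition 1, with $q=1/p$ and $M=1+1/\rho$, to the principal submatrices of $\frac\kappa2N$. For every interval $J$ of indices,
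$$\|N_J\|\le2C_0|J|^{1/p}/\kappa .$$
Put $\Lambda=(\kappa/(4C_0))^p$. Since $\|N\|\ge\rho/2$, we have $T+1\ge\rho^p\Lambda$.

Next let $\ell=\max(1,\lfloor\Lambda\rfloor)\ge\Lambda/2$. Diagonal blocks of $N$ of size at most $\ell$ have norm at most $1/2$. Lemmas 2 and 3 give
$$\rho/\varepsilon\le(3+2/\rho)^{\lceil(T+1)/\ell\rceil}.$$
Taking logarithms and using $T+1\ge\rho^p\Lambda$,
$$\log\frac1\varepsilon\le\Big(2+\frac{T+1}\ell\Big)\log\Big(3+\frac2\rho\Big)\le\frac{4(1+\rho^{-p})\,T}{\Lambda}\log\Big(3+\frac2\rho\Big).$$
This is impossible if $T\le c\kappa^p\log(1/\varepsilon)$ with $c=c(m,\rho,p)$ small enough. So a bad trajectory exists, and Lemma 1 proves the theorem.

For the corollary, take $f(\theta)=\frac12\theta^T\Sigma\theta$, $\theta_0=\Sigma^{-1}y_0$ and $g_k=y_k-v_k$. Then (2) and (3) give $\nabla f(\theta_k)=y_k$ for all $k$. ∎

## E Proof of Theorem 2

Since $\pi/(2p)<\pi-\arcsin\rho$, we can fix $\rho'\in(\rho,1)$ and $\delta\in(0,1/10)$ such that
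$$\frac\pi{2p}+8\delta\le\pi-\arcsin\rho',\qquad1-2\delta\ge\rho'.$$
Put $s_0=ae^{-n\delta}$. Then $\nu=\delta^2s_0\ge c\kappa^{-p}$.

In generating functions, with $s=1/w-1$, Algorithm 1 reads
$$\sum_k(\theta_k-\theta_0)w^k=-K(s)\sum_kg_kw^k,\qquad K(s)=\frac as\prod_{i=1}^n\frac{s+z_i}{s+r_i}.$$
The intervals $[r_i,z_i]$ are disjoint and lie in $[s_0,a]$.

**Lemma 6.** *For $\lambda\in[1/\kappa,1]$, the rational function $\lambda K/(1+\lambda K)$ has modulus at most $1/\rho'$ on $|1+s|\ge1-\nu$.*

**Proof.** It suffices to show $|1+1/(\lambda K)|\ge\rho'$ for $s\neq0$. We consider three cases.

*Case 1: $|s|\ge\delta$.* The product in $K$ has modulus at most
$$\exp\Big(\sum_i\frac{z_i-r_i}{\delta-a}\Big)\le e^{1/5}.$$
So $|\lambda K|\le e^{1/5}/6<1/2$, which suffices.

*Case 2: $|s|\le\delta s_0$.* At $s=0$ the product equals $e^{\beta n\delta}$. Its logarithm at $s$ differs from $\beta n\delta$ by at most
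$$\int_{s_0}^\infty\Big|\frac1{s+t}-\frac1t\Big|\,dt\le2\delta.$$
Since $e^{(1+\beta)n\delta}\ge\kappa$, we get $|\lambda K|\ge e^{-2\delta}/\delta\ge1/(2\delta)$. Hence $|1+1/(\lambda K)|\ge1-2\delta$.

*Case 3: $\delta s_0\le|s|\le\delta$.* Here $\operatorname{Re}s\ge-\nu-|s|^2/2\ge-\frac32\delta|s|$. By symmetry we may assume $\psi=\arg s\in[0,\pi/2+3\delta]$. The function
$$f(u)=-\frac d{du}\arg(s+e^u)=\frac{\sin\psi}{2\big(\cosh(u-\log|s|)+\cos\psi\big)}$$
is nonnegative and unimodal, is at most one, and has integral $\psi$. Hence $\delta\sum_{j\in\mathbb Z}f(u+j\delta)\le\psi+2\delta$ for every $u$. The intervals $[\log r_i,\log z_i]$ have length $\beta\delta$ and repeat with period $\delta$. Therefore
$$0\le-\arg K=\psi+\sum_i\int_{\log r_i}^{\log z_i}f\le\psi+\beta(\psi+2\delta)\le\frac\pi{2p}+8\delta .$$
So $1/(\lambda K)$ makes an angle of at least $\arcsin\rho'$ with the negative axis. Its distance from $-1$ is thus at least $\rho'$. ∎

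Let $y_k=\Sigma^{1/2}(\theta_k-\theta^\star)$, and define $v_k$ by $g_k=\Sigma^{1/2}(y_k-v_k)$. Along an eigenvector of $\Sigma$ with eigenvalue $\lambda$, the generating functions of these sequences satisfy
$$\hat y(w)=\frac{y_0}{(1-w)(1+\lambda K)}+\frac{\lambda K}{1+\lambda K}\,\hat v(w).$$
Both multipliers are analytic on $|w|\le1/(1-\nu)$, by Lemma 6 and because $K$ has a pole at $w=1$. On the boundary circle they are bounded by $2/(\rho'\nu)$ and $1/\rho'$ respectively.

Define
$$\|y\|_\nu^2=\sum_{k\le T}(1-\nu)^{-2k}\,\mathbb E\|y_k\|^2,$$
and set $v_k=0$ for $k\geq T$, which does not affect $y_0,\dots,y_T$. Parseval's identity gives
$$\rho'\|y\|_\nu\le2\|y_0\|/\nu+\|v\|_\nu .\tag{10}$$

**Part (i).** Here $\|v_k\|\le\rho\|y_k\|$. By (10),
$$\|y_T\|\le(1-\nu)^T\|y\|_\nu\le\frac{2(1-\nu)^T}{(\rho'-\rho)\nu}\|y_0\|.$$

**Part (ii).** Condition on the past at the start of batch $k$. Let $\zeta_1,\dots,\zeta_B$ be the values of $\Sigma^{-1/2}(g(\theta_k;\cdot)-\bar g(\theta_k))$ on this batch. Assumption 3 gives
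$$\|\zeta_i\|\le Z:=2\sqrt L\,\sigma+4L\|y_k\|.$$
Let $\epsilon_j$ be the $j$-th summand in the definition of $\tau$. For $i<j$, the conditional mean of $\zeta_j$ given the first $i$ transitions has norm at most $2Z\epsilon_{j-i-1}$. Expanding the square,
$$\mathbb E\Big\|\frac1B\sum_i\zeta_i\Big\|^2\le\frac{\tau Z^2}B.$$
Take $C$ large enough that $4L\sqrt{\tau/B}\le(\rho'-\rho)/2$. Then
$$(\mathbb E\|v_k\|^2)^{1/2}\le\frac{\rho+\rho'}2(\mathbb E\|y_k\|^2)^{1/2}+2\sigma\sqrt{\tau L/B}.$$
Let $\Omega=\sum_{k\le T}(1-\nu)^{-2k}$. By Jensen's inequality and (10),
$$\big(\mathbb E\|\theta_{\rm out}-\theta^\star\|_\Sigma^2\big)^{1/2}\le\frac{\|y\|_\nu}{\sqrt\Omega}\le\frac4{\rho'-\rho}\Big(\frac{(1-\nu)^T}\nu\|y_0\|+\sigma\sqrt{\tau L/B}\Big).$$
Since $\nu\ge c\kappa^{-p}$, both parts follow. ∎

## F Proof of Proposition 2

By induction, $\theta_T-\theta^\star=f(A)(\theta_0-\theta^\star)$ for a real polynomial $f$ that depends only on $H$, has degree at most $T$, and satisfies $f(0)=1$. Write $f$ as a product of real factors $1-uz$ with $u\neq0$ and $1-uz+vz^2$ with $v\ne0$.

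Take $b_k=0$ in (1). One step with $(a_k,c_k)=(u,0)$ multiplies the error by $I-uA$. Two steps, with $(a_k,c_k)=(1,0)$ and $(a_{k+1},c_{k+1})=(v,u-1-v)$, multiply it by $I-uA+vA^2$. Concatenating these steps gives $f(A)$. ∎
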